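\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\KL}{KL}

\title{The Exact Worst-Case Rate of Random Function Iterations in Unsupervised Ground Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unsupervised ground metric learning seeks distances between $m$ features and between $n$ samples that reproduce each other under two Lipschitz maps. Auffenberg, Bresch, Melnyk and Steidl compute them by a random function iteration with step size $\alpha$. Their proof of linear convergence requires the product $q$ of the scaled Lipschitz constants to be smaller than $1/(mn)$. We determine the worst-case rate of this algorithm on the largest possible range $q<1$. First, we show for all parameters that the inverse of the mean-square rate equals
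\[
\frac{m^2}{\alpha(1-q)}+n^2+\frac{m^2\log m+n^2\log n}{\log(1/q)}
\]
up to absolute constants. Second, for $m,n\to\infty$ and $q$ bounded away from zero, we find the rate including its leading constant, uniformly in $\alpha$ and $q$. It is given by a scalar integral equation. Finally, we construct datasets on which optimal transport distances attain the worst-case order.
\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two histograms by means of a ground metric between their bins. When labels are available, this metric can be fitted to them \cite{CA}. For unlabeled data with $n$ samples and $m$ features, Huizing, Cantini and Peyr\'e \cite{HCP} ask instead for consistency: the metric $A$ between features should induce the metric $B$ between samples, and conversely. Auffenberg, Bresch, Melnyk and Steidl \cite{ABMS} cast this requirement, for OT and other distances, as the system
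\begin{equation}\label{fix}
B=\gamma_\F\F(A),\qquad A=\gamma_\G\G(B),\qquad \gamma_\F,\gamma_\G>0.
\end{equation}
Here $\F$ and $\G$ have Lipschitz constants $L_\F$ and $L_\G$ in the maximum norm. Every entry of $\F(A)$ may cost a transport problem. They therefore use a random function iteration (RFI) \cite{HLS}, which renews one random entry of each matrix per step, with a step size $\alpha$ for $A$. Their main result \cite[Thm.~6]{ABMS} gives linear convergence in mean square if
\begin{equation}\label{old}
\gamma_\F L_\F\le\frac{\sqrt\alpha}{\sqrt2\,m}\qquad\text{and}\qquad\gamma_\G L_\G\le\frac1n .
\end{equation}
At the size of their single-cell dataset, $m=1030$ and $n=2043$, this restricts the product $q\coloneqq\gamma_\F\gamma_\G L_\F L_\G$ to values below $3.4\cdot10^{-7}$.

RFI can also be viewed as an asynchronous iteration. Its convergence for every $q<1$, without a rate, then follows from the classical theory of maximum norm contractions \cite{Baudet,BT}. Rates under deterministic bounds on the delays are given in \cite{FJ}. For random updates, one usually divides time into rounds in which every entry is drawn. Tian, Young and Sutton \cite{TYS} analyze asynchronous value iteration in this way and ask whether the resulting logarithmic factor is necessary in their setting. For RFI, such a round reduces the error by the factor $1-\alpha(1-q)$. This bounds the inverse rate by a multiple of
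\begin{equation}\label{rounds}
\frac{m^2\log m+n^2\log n}{\alpha(1-q)} .
\end{equation}
A finer analysis of constant step sizes was given by Li et al.\ \cite{Li} for $Q$-learning, with unspecified constants and logarithms that grow with the time horizon. To our knowledge, the true worst-case rate has not been determined.

We determine it at two levels of precision. Theorem~\ref{thm:order} gives matching upper and lower bounds, up to absolute constants, for all $m,n,\alpha$ and $q<1$. It shows that $1/\alpha$ and the logarithms add, whereas they multiply in \eqref{rounds}. Our main result, Theorem~\ref{thm:exact}, gives the rate up to a factor $1+o(1)$ as $m,n\to\infty$, both in mean square and almost surely.

\paragraph{Outline of the paper.} Section~\ref{sec:fix} treats general $\F$ and $\G$. Subsection~\ref{sec:worst} identifies a pair of maps that is the worst one for every realization of the random indices. The order of its rate is found in Subsection~\ref{sec:order} and the leading constant in Subsection~\ref{sec:exact}. Section~\ref{sec:ot} shows that the same order occurs for OT distances. Appendix~\ref{app:tools} states the cited results, and Appendix~\ref{app:ages} proves the probabilistic lemma behind Theorem~\ref{thm:exact}.

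\section{Stochastic Fixed Point Iterations}\label{sec:fix}

Throughout, $m,n\ge2$, $M\coloneqq m^2$, $N\coloneqq n^2$ and $[M]\coloneqq\{1,\dots,M\}$. Norms $\|\cdot\|_p$, absolute values and inequalities of matrices are understood entrywise. In this section, the entries of $m\times m$ matrices are numbered by $i\in[M]$ and those of $n\times n$ matrices by $j\in[N]$. Any array of ones is written as $\one$.

Let $\F\colon\R^{m\times m}\to\R^{n\times n}$ and $\G\colon\R^{n\times n}\to\R^{m\times m}$ be Lipschitz continuous in $\|\cdot\|_\infty$ with constants $L_\F,L_\G>0$. Except in Remark~\ref{rem:necessary}, we assume
\[
q=\gamma_\F\gamma_\G L_\F L_\G<1\qquad\text{and set}\qquad\ell\coloneqq\log(1/q).
\]
Then $(\gamma_\G\G)\circ(\gamma_\F\F)$ is a contraction, so \eqref{fix} has exactly one solution $(A,B)$. Algorithm~\ref{alg} is the method of \cite{ABMS}, with the value $\alpha=1$ included.

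\begin{algorithm}[ht]
\caption{Random Function Iteration for \eqref{fix}}\label{alg}
\KwData{$A^0\in\R^{m\times m}$, $B^0\in\R^{n\times n}$, step size $0<\alpha\le1$.}
\For{$t=0,1,\dots$}{
Draw $\xi_t=(i_t,j_t)$ uniformly from $[M]\times[N]$, independently of the past.\\
Obtain $B^{t+1}$ from $B^t$ by replacing entry $j_t$ with $\gamma_\F\F_{j_t}(A^t)$.\\
Obtain $A^{t+1}$ from $A^t$ by replacing entry $i_t$ with $(1-\alpha)A^t_{i_t}+\alpha\gamma_\G\G_{i_t}(B^{t+1})$.
}
\end{algorithm}

We measure the error by
\[
\hat x^t\coloneqq|A^t-A|,\qquad\hat y^t\coloneqq\frac{|B^t-B|}{\gamma_\F L_\F},\qquad E_t\coloneqq\max\{\|\hat x^t\|_\infty,\|\hat y^t\|_\infty\}.
\]
Another norm would change the prefactors below, but not the rates. By \eqref{fix} and Lipschitz continuity, the two entries that change in step $t$ satisfy
\begin{equation}\label{basic}
\hat y^{t+1}_{j_t}\le\|\hat x^t\|_\infty,\qquad\hat x^{t+1}_{i_t}\le(1-\alpha)\hat x^t_{i_t}+\alpha q\|\hat y^{t+1}\|_\infty .
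\end{equation}

\subsection{Worst-Case Iterations}\label{sec:worst}

We turn \eqref{basic} into a recursion. Starting from $x^0=\one\in\R^M$ and $y^0=\one\in\R^N$, put
\begin{equation}\label{rec}
y^{t+1}_{j_t}=\|x^t\|_\infty,\qquad x^{t+1}_{i_t}=(1-\alpha)x^t_{i_t}+\alpha q\|y^{t+1}\|_\infty ,
\end{equation}
and leave the other entries unchanged. Each step is an order-preserving and positively homogeneous map of nonnegative vectors. Let $Y_t\coloneqq\|y^t\|_\infty$.

\begin{lemma}\label{lem:worst}
The recursion \eqref{rec} has the following properties.
\begin{enumerate}
\item For all $t,i,j$, we have $qY_t\le x^t_i\le y^t_j\le Y_t$ and $qY_t\le Y_{t+1}\le Y_t$.
\item For every realization of the indices, $E_t\le E_0Y_t$. Equality holds for
\begin{equation}\label{extremal}
\F(A')=L_\F\|A'\|_\infty\one,\quad\G(B')=L_\G\|B'\|_\infty\one,\quad A^0=\one,\quad B^0=\gamma_\F L_\F\one .
\end{equation}
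\item There is a number $\Lambda=\Lambda(m,n,\alpha,q)\ge0$ such that
\[
e^{-\Lambda t}\le\big(\E[Y_t^2]\big)^{1/2}\le q^{-1}e^{-\Lambda t}\quad\text{for all }t,
\]
and $\limsup_{t\to\infty}\frac1t\log Y_t\le-\Lambda$ almost surely.
\item Let $\tau\ge1$ be an integrable stopping time with $Y_\tau\ge q^c$ for a constant $c$. Then $\liminf_{t\to\infty}\frac1t\log Y_t\ge-(c+1)\ell/\E[\tau]$ almost surely. In particular, $\Lambda\le(c+1)\ell/\E[\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The first chain holds for $t=0$. If it holds at time $t$, then $\|x^t\|_\infty\le y^{t+1}_j\le y_j^t$ for all $j$, and hence $qY_t\le Y_{t+1}\le Y_t$. The entry $x^{t+1}_{i_t}$ is a convex combination of $x^t_{i_t}$ and $qY_{t+1}\le x^t_{i_t}$. Thus $qY_{t+1}\le x_i^{t+1}\le x_i^t$ for all $i$, which gives the first chain at time $t+1$.

2. Induction with \eqref{basic} yields $(\hat x^t,\hat y^t)\le E_0(x^t,y^t)$. For \eqref{extremal}, the solution is $(0,0)$ and $(\hat x^t,\hat y^t)=(x^t,y^t)$.

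3. By part 1, the state at time $s$ lies between $qY_s\one$ and $Y_s\one$. Therefore $qY_sY_t'\le Y_{s+t}\le Y_sY_t'$, where $Y_t'$ is the copy of $Y_t$ generated by $\xi_s,\xi_{s+1},\dots$. By independence, $e_t\coloneqq(\E[Y_t^2])^{1/2}\in[q^t,1]$ is submultiplicative and $qe_t$ is supermultiplicative. Fekete's lemma gives
\[
e^{-\Lambda}\coloneqq\lim_{t\to\infty}e_t^{1/t}=\inf_{t\ge1}e_t^{1/t}=\sup_{t\ge1}(qe_t)^{1/t}.
\]
The almost sure bound follows from Markov's inequality and the Borel--Cantelli lemma.

4. Apply the stopping rule again to the draws that follow $\tau$, and so on. This produces independent copies $\tau_1,\tau_2,\dots$ of $\tau$. By part 1, monotonicity and homogeneity, all entries at time $\tau_1+\dots+\tau_k$ are at least $q^{(c+1)k}$. Since $Y_t$ is nonincreasing, the strong law of large numbers proves the first claim. The second follows from part 3.
\end{proof}

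By parts 2 and 3, the supremum of $(\E[E_t^2])^{1/2}/E_0$ over all maps and initializations lies between $e^{-\Lambda t}$ and $q^{-1}e^{-\Lambda t}$ at every time $t$. We call $\Lambda$ the \emph{worst-case rate}.

\begin{remark}\label{rem:necessary}
The condition $q<1$ cannot be relaxed. Let $q\ge1$ and replace $\F$ in \eqref{extremal} by $A'\mapsto L_\F(\|A'\|_\infty+1)\one$. A solution of \eqref{fix} would satisfy $\|A\|_\infty=q(\|A\|_\infty+1)$, which is impossible.
\end{remark}

\subsection{Order of the Rate}\label{sec:order}

Set
\[
\Gamma\coloneqq\frac{M}{\alpha(1-q)}+N+\frac{M\log M+N\log N}{\ell}.
\]
The restriction \eqref{old} comes from measuring the error in the $2$-norm. We use a $p$-norm with large $p$ instead, a device known from stochastic approximation \cite{Chen}.

\begin{theorem}\label{thm:order}
For all $m,n\ge2$, $\alpha\in(0,1]$ and $q\in(0,1)$,
\[
\frac1{12\,\Gamma}\le\Lambda\le\frac4\Gamma .
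\]
Hence Algorithm~\ref{alg} converges almost surely, and $\E[E_t^2]\le q^{-2}e^{-t/(6\Gamma)}E_0^2$. Moreover, for $p\coloneqq2+2\log(4MN)/\ell$ there is $\omega=\omega(m,n,\alpha,q)>0$ such that $V_t\coloneqq\|\hat x^t\|_p^p+\omega\|\hat y^t\|_p^p$ satisfies
\begin{equation}\label{onestep}
\E_{\xi_t}[V_{t+1}]\le\Big(1-\frac{p}{12\,\Gamma}\Big)V_t\quad\text{for all }t.
\end{equation}
\end{theorem}

\begin{proof}
1. Let $\kappa\coloneqq1-\alpha+\alpha\sqrt q$ and $a\coloneqq1-(1-\alpha)\kappa^{p-1}\in(0,1]$. Then $\alpha\sqrt q\,\kappa^{p-1}=\kappa^p-(1-a)\le a$, and $q^{p/2}\le1/(4MN)$ by the choice of $p$. For $u,v\ge0$, Jensen's inequality with the weights $(1-\alpha)/\kappa$ and $\alpha\sqrt q/\kappa$ gives
\[
\big((1-\alpha)u+\alpha qv\big)^p\le\kappa^{p-1}\big((1-\alpha)u^p+\alpha\sqrt q\,q^{p/2}v^p\big)\le(1-a)u^p+\frac a{4MN}v^p .
\]
Together with \eqref{basic}, this yields
\begin{align*}
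\E_{i_t}\|\hat x^{t+1}\|_p^p&\le\Big(1-\frac aM\Big)\|\hat x^t\|_p^p+\frac a{4MN}\|\hat y^{t+1}\|_p^p,\\
\E_{j_t}\|\hat y^{t+1}\|_p^p&\le\Big(1-\frac1N\Big)\|\hat y^t\|_p^p+\|\hat x^t\|_p^p .
\end{align*}
Choose $\omega\coloneqq\frac a{2M}(1-\frac1{2N})$, so that $\omega+\frac a{4MN}=\frac a{2M}$. Since $1-\frac1N\le(1-\frac1{2N})^2$, we obtain
\[
\E_{\xi_t}[V_{t+1}]\le\Big(1-\frac a{2M}\Big)\|\hat x^t\|_p^p+\Big(1-\frac1{2N}\Big)\omega\|\hat y^t\|_p^p .
\]
For \eqref{onestep}, it remains to show $\max\{Mp/a,Np\}\le6\Gamma$. With $s\coloneqq p\alpha(1-q)/2$, the inequalities $1-\alpha\le\kappa\le1-\alpha(1-q)/2$ imply $a\ge1-\kappa^p\ge1-e^{-s}\ge s/(1+s)$. For $K\coloneqq\max\{M,N\}\ge4$, we have $p\le2+6\log K/\ell$. Thus
\[
\frac{Mp}a\le Mp+\frac{2M}{\alpha(1-q)}\le\frac{4M}{\alpha(1-q)}+\frac{6K\log K}\ell\le6\Gamma,\qquad Np\le2N+\frac{6K\log K}\ell\le6\Gamma .
\]
Applying \eqref{onestep} to \eqref{extremal} gives $(\E[Y_t^2])^{1/2}\le(\E[Y_t^p])^{1/p}\le(V_0/\omega)^{1/p}e^{-t/(12\Gamma)}$. Hence $\Lambda\ge1/(12\Gamma)$, and the claims on $E_t$ follow from Lemma~\ref{lem:worst}.

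2. We bound $\Lambda$ from above in three ways, using $-\log(1-u)\le\frac43u$ on $[0,\frac14]$. First, $Y_{t+1}\ge\|x^t\|_\infty$ implies $x^{t+1}_{i_t}\ge(1-\alpha(1-q))x^t_{i_t}$. So $\E[Y_t]\ge\E[x_1^t]\ge(1-\alpha(1-q)/M)^t$ and $\Lambda\le\frac43\alpha(1-q)/M$.

Second, $y_1^t=1$ as long as this entry has not been drawn. So $\E[Y_t^2]\ge(1-1/N)^t$ and $\Lambda\le2/(3N)$.

Third, let $\tau$ be the number of steps until every $i\in[M]$ and afterwards every $j\in[N]$ has been drawn. The coupon collector's formula gives $\E[\tau]\ge M\log M+N\log N$. During the first phase, every update of $y$ writes the value $1$. Hence $Y_t=1$ for $t<\tau$, and $Y_\tau\ge q$. By Lemma~\ref{lem:worst}, $\Lambda\le2\ell/(M\log M+N\log N)$.

Altogether, $\Lambda\Gamma\le\frac43+\frac23+2=4$.
\end{proof}

\begin{remark}
Under \eqref{old}, we have $q\le\frac14$ and $\ell\ge\frac12\log(MN)$, so $\Gamma\le4(m^2/\alpha+n^2)$. The contraction factor in \cite[Thm.~6]{ABMS} is at least $(1+\alpha\gamma_\G^2L_\G^2)(1-n^{-2})$. For $\gamma_\G L_\G=1/n$ and $\alpha\to1$, this tends to $1-n^{-4}$. In that case, and for $m$ comparable to $n$, Theorem~\ref{thm:order} improves the rate from order $n^{-4}$ to order $n^{-2}$ even within the range \eqref{old}.
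\end{remark}

\subsection{Exact Rate}\label{sec:exact}

For $c\ge0$, let $\zeta(c)$ be the largest solution in $[0,1]$ of
\begin{equation}\label{zeta}
1-\zeta=e^{-c\zeta}.
\end{equation}
This is the survival probability of a branching process with Poisson offspring of mean $c$. It vanishes on $[0,1]$, and on $(1,\infty)$ it is the inverse of the increasing function $u\mapsto-\log(1-u)/u$. In particular, $\zeta$ is continuous and nondecreasing. From $-\log(1-u)\le u/(1-u)$ we get the first of the inequalities
\begin{equation}\label{zetabounds}
c\,(1-\zeta(c))\le1,\qquad c^2(1-\zeta(c))\le c^2e^{1-c}\le2,
\end{equation}
and the second follows by inserting the first into \eqref{zeta}.

We will show that the worst-case error shrinks by the factor $q$ once every $T$ steps, where $T$ solves
\begin{equation}\label{T}
\int_0^{T-N\log N}\zeta\Big(\frac TM\log_q\big(1-\alpha+\alpha q^{w/T}\big)\Big)\,\mathrm dw=M\log M .
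\end{equation}
We abbreviate
\[
D\coloneqq T-N\log N,\qquad d(w)\coloneqq T\log_q\big(1-\alpha+\alpha q^{w/T}\big),\qquad\varphi(w)\coloneqq\zeta\big(d(w)/M\big).
\]
Since $d(0)=0$ and $d'(w)=\alpha q^{w/T}/(1-\alpha+\alpha q^{w/T})$, we have
\begin{equation}\label{dbounds}
\alpha q^{w/T}\le d'(w)\le\alpha\quad\text{and}\quad0\le d(w)\le\alpha w\qquad\text{for }w\ge0.
\end{equation}

\begin{lemma}\label{lem:T}
Equation \eqref{T} has a unique solution $T>N\log N$, and
\[
\frac M\alpha\le T-M\log M-N\log N\le\frac{\pi^2}6\cdot\frac\ell{1-q}\cdot\frac M\alpha .
\]
\end{lemma}

\begin{proof}
The left-hand side of \eqref{T} is $T$ times
\[
\int_0^{1-N\log N/T}\zeta\Big(\frac TM\log_q(1-\alpha+\alpha q^s)\Big)\,\mathrm ds .
\]
This integral is continuous and nondecreasing in $T$, vanishes at $T=N\log N$ and tends to $1$. This proves existence and uniqueness.

By \eqref{T}, the quantity to be estimated equals $\int_0^D(1-\varphi(w))\,\mathrm dw$. By \eqref{dbounds}, $\varphi$ vanishes on $[0,M/\alpha]$. Thus $D>M/\alpha$, and the lower bound follows. For $w\le T$, \eqref{dbounds} gives $d(w)\ge\alpha\int_0^wq^{s/T}\,\mathrm ds\ge\alpha w(1-q)/\ell$. The upper bound now follows from
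\[
\int_0^\infty(1-\zeta(c))\,\mathrm dc=\int_0^1\frac{-\log(1-u)}u\,\mathrm du=\frac{\pi^2}6 .\qedhere
\]
\end{proof}

To analyze \eqref{rec}, we attach to each entry the age of the information it holds. An update of $y_j$ resets its age $z_j$. An update of $x_i$ keeps a part of the old value, so it only reduces the age $w_i$. Extend $d$ by zero to the negative axis and put $\Theta(w)\coloneqq w-d(w)$. This function is nondecreasing on $\R$, and $0\le\Theta(w)\le w$ for $w\ge0$. Starting from $w^0=0\in\R^M$ and $z^0=0\in\R^N$, define
\[
w_i^{t+1}\coloneqq\begin{cases}\Theta(w_i^t+1),&i=i_t,\\w_i^t+1,&i\ne i_t,\end{cases}
\qquad
z_j^{t+1}\coloneqq\begin{cases}1,&j=j_t,\\z_j^t+1,&j\ne j_t.\end{cases}
\]
Unlike the entries in \eqref{rec}, each age depends only on the times at which its own index is drawn.

Fix $q_0\in(0,1)$. From here to the end of this section, and in Appendix~\ref{app:ages}, asymptotic statements refer to $\min\{m,n\}\to\infty$ and are uniform in $\alpha\in(0,1]$ and $q\in[q_0,1)$. The next lemma is proved in Appendix~\ref{app:ages}.

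\begin{lemma}\label{lem:ages}
Fix $\varepsilon\in(0,1)$ and $k>0$, and let $t_0\coloneqq\lceil6T/(q_0\varepsilon)\rceil$. With probability tending to one,
\[
\big|\|w^t\|_\infty-D\big|\le\varepsilon T\quad\text{and}\quad\big|\|z^t\|_\infty-N\log N\big|\le\varepsilon T\qquad\text{for all }t_0\le t\le t_0+kT.
\]
\end{lemma}

Thus \eqref{rec} behaves like an iteration with two constant delays of sum $T$. We exploit this by an induction of the kind used for delayed inequalities in \cite{FJ}, carried out in both directions.

\begin{theorem}\label{thm:exact}
For all $q_0,\delta\in(0,1)$ there is $m_0$ such that the following holds whenever $m,n\ge m_0$, $\alpha\in(0,1]$ and $q\in[q_0,1)$. Let $T$ solve \eqref{T}.
\begin{enumerate}
\item For all $\F,\G$ and all initializations, Algorithm~\ref{alg} satisfies
\[
\big(\E[E_t^2]\big)^{1/2}\le q^{(1-\delta)t/T-1}E_0\quad\text{for all }t,
\]
and $\limsup_{t\to\infty}\frac1t\log E_t\le-(1-\delta)\ell/T$ almost surely.
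\item For the instance \eqref{extremal},
\[
\big(\E[E_t^2]\big)^{1/2}\ge q^{(1+\delta)t/T}E_0\quad\text{for all }t,
\]
and $\liminf_{t\to\infty}\frac1t\log E_t\ge-(1+\delta)\ell/T$ almost surely.
\end{enumerate}
In particular, $\Lambda=(1+o(1))\log(1/q)/T$.
\end{theorem}

\begin{proof}
Fix an integer $k\ge5$ and let $S_t\coloneqq\log_qY_t\ge0$. We first prove that, outside an event of probability $\vartheta=o(1)$,
\begin{equation}\label{tube}
|S_t-t/T|\le2\quad\text{for all }0\le t\le kT.
\end{equation}
Apply Lemma~\ref{lem:ages} with $\varepsilon=1/(4k)$ and work on its event. The law of \eqref{rec} does not change if we drive it by $\xi_{t_0},\xi_{t_0+1},\dots$. We do so and shift the time of the draws and ages by $t_0$. The bounds of the lemma then hold for $0\le t\le kT$.

Put $D_\pm\coloneqq D\pm\varepsilon T$ and $\lambda_\pm\coloneqq\ell/((1\pm2\varepsilon)T)$. For $w\ge0$, the function $\lambda\mapsto\frac1\lambda\log((1-\alpha)e^{\lambda w}+\alpha)$ is nondecreasing on $(0,\infty)$ by Jensen's inequality, and it equals $\Theta(w)$ at $\lambda=\ell/T$. Since $\lambda_+\le\ell/T\le\lambda_-$, we get
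\begin{equation}\label{means}
(1-\alpha)e^{\lambda_+w}+\alpha\le e^{\lambda_+\Theta(w)},\qquad(1-\alpha)e^{\lambda_-w}+\alpha\ge e^{\lambda_-\Theta(w)} .
\end{equation}
We claim that for all $i,j$ and $t\le kT$,
\begin{alignat}{2}
q^2e^{\lambda_-(w_i^t-t)}&\le x_i^t&&\le e^{\lambda_+(w_i^t-t)},\label{bx}\\
q^2e^{\lambda_-(z_j^t+D_--t)}&\le y_j^t&&\le e^{\lambda_+(z_j^t+D_+-t)}.\label{by}
\end{alignat}
By taking maxima and using $D+N\log N=T$, we see that \eqref{by} implies
\begin{equation}\label{bY}
q^2e^{-\lambda_-t}\le qY_t\le e^{-\lambda_+t}.
\end{equation}
At $t=0$, the upper bounds in \eqref{bx} and \eqref{by} hold because the exponents are nonnegative. The lower bounds hold because $w_i^0$ and $z_j^0+D_-$ are at most $(1+\varepsilon)T$, and $\lambda_-(1+\varepsilon)T\le2\ell$.

Assume the claim at time $t\le kT-1$. For an entry that is not drawn, neither the entry nor its bounds change. For $j_t$, taking maxima in \eqref{bx} gives
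\[
q^2e^{\lambda_-(D_--t)}\le\|x^t\|_\infty=y^{t+1}_{j_t}\le e^{\lambda_+(D_+-t)}.
\]
As $z^{t+1}_{j_t}=1$, this proves \eqref{by}, and hence \eqref{bY}, at time $t+1$. For $i=i_t$, it follows from \eqref{means} that
\[
x_i^{t+1}\le e^{-\lambda_+(t+1)}\big((1-\alpha)e^{\lambda_+(w_i^t+1)}+\alpha\big)\le e^{\lambda_+(w_i^{t+1}-t-1)}
\]
and
\[
x_i^{t+1}\ge q^2e^{-\lambda_-(t+1)}\big((1-\alpha)e^{\lambda_-(w_i^t+1)}+\alpha\big)\ge q^2e^{\lambda_-(w_i^{t+1}-t-1)} .
\]
This completes the induction. Now \eqref{bY} reads $\frac t{(1+2\varepsilon)T}-1\le S_t\le\frac t{(1-2\varepsilon)T}+1$, which gives \eqref{tube} by the choice of $\varepsilon$.

1. For $t=\lfloor kT\rfloor$, \eqref{tube} yields $S_t\ge k-3$. Once $k\vartheta\le q_0^{2k}$, we therefore have
\[
e^{-2\Lambda t}\le\E[Y_t^2]\le q^{2(k-3)}+\vartheta\big(1-q^{2(k-3)}\big)\le q^{2(k-3)}+k\vartheta(1-q^2)\le q^{2(k-4)} .
\]
Thus $\Lambda\ge(1-4/k)\ell/T$. For $k\ge4/\delta$, the assertion follows from parts 2 and 3 of Lemma~\ref{lem:worst}.

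2. Let $\tau$ be the minimum of $\lceil kT\rceil$ and the first time at which $S_t>k+2$. Since $S_t$ grows by at most one per step, $Y_\tau\ge q^{k+3}$. By \eqref{tube}, $\E[\tau]\ge(1-\vartheta)kT$. Part 4 of Lemma~\ref{lem:worst} bounds both $\Lambda$ and $-\liminf_t\frac1t\log Y_t$ by
\[
\frac{k+4}{(1-\vartheta)k}\cdot\frac\ell T .
\]
For $k\ge8/\delta$ and large $m,n$, this is at most $(1+\delta)\ell/T$. Parts 2 and 3 of Lemma~\ref{lem:worst} finish the proof.
\end{proof}

\begin{remark}
If $\alpha\log m\to\infty$, then Lemma~\ref{lem:T} and Theorem~\ref{thm:exact} give
\[
\Lambda=(1+o(1))\,\frac{\log(1/q)}{2m^2\log m+2n^2\log n},
\]
which does not depend on $\alpha$. If $m=n$ and $\alpha\log m$ stays bounded, the lower bound in Lemma~\ref{lem:T} shows that at least a constant fraction of this rate is lost. For $m=n$, a step size is therefore asymptotically as good as $\alpha=1$ if and only if $\alpha\log m\to\infty$.
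\end{remark}

\section{Optimal Transport Distances}\label{sec:ot}

We now return to double indices. Let $X\in\R_{\ge0}^{m\times n}$ have no zero row or column. Denote its columns by $X_1,\dots,X_n$ and its rows by $X^1,\dots,X^m$, each normalized to sum one. With $\Pi(x,y)$ the set of couplings of two probability vectors, let $W_{A'}(x,y)\coloneqq\min_{P\in\Pi(x,y)}\langle A',P\rangle$. The OT model of \cite{ABMS} is
\begin{equation}\label{ot}
\F_{i,j}(A')=W_{A'}(X_i,X_j)+(R_n)_{i,j},\qquad\G_{u,v}(B')=W_{B'}(X^u,X^v)+(R_m)_{u,v},
\end{equation}
with fixed pseudo-metric matrices $R_m$ and $R_n$. Couplings are nonnegative and have mass one. Hence both maps are order-preserving and $1$-Lipschitz on all real matrices.

Theorems~\ref{thm:order} and~\ref{thm:exact} therefore apply with $q=\gamma_\F\gamma_\G<1$, for every dataset and initialization. Since the maps \eqref{extremal} look quite different from \eqref{ot}, one might hope for a rate of better order here. The next theorem rules this out.

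\begin{theorem}\label{thm:ot}
Fix $\gamma\in(0,1)$ and $\rho>0$. Let $X$ be the incidence matrix of a projective plane of prime order $r$, so that $m=n=r^2+r+1$. Let $U\in\R^{m\times m}$ have zeros on the diagonal and ones elsewhere. Consider \eqref{ot} with $R_m=R_n=\rho U$, $\gamma_\F=\gamma_\G=\gamma$ and $q=\gamma^2$. If $r$ is large enough, then for every $\alpha\in(0,1]$, Algorithm~\ref{alg} with $A^0=B^0=0$ satisfies
\[
\liminf_{t\to\infty}\frac1t\log\E[E_t]\ge-\frac{18}\Gamma .
\]
\end{theorem}

\begin{proof}
Denote the left-hand side by $-\lambda$. Here $o(1)$ refers to $r\to\infty$ and is uniform in $\alpha$. Let $\kappa\coloneqq r/(r+1)$ and $\tilde q\coloneqq(\gamma\kappa)^2$, so that $\tilde q\to q$.

Each $X_i$ is uniform on a line with $r+1$ points, and two distinct lines share exactly one point. By a \emph{matching} of $(i,j)$, $i\ne j$, we mean the graph $\mu\subset[m]^2$ of a bijection from the other $r$ points of line $i$ to the other $r$ points of line $j$. It consists of off-diagonal positions. Each matching defines a coupling that leaves the mass $1/(r+1)$ at the common point, and no coupling has more mass on the diagonal. Thus $W_U(X_i,X_j)=\kappa$. The same holds for the rows, because two points lie on exactly one line. The solution of \eqref{fix} is therefore $A=B=aU$ with $a\coloneqq\gamma\rho/(1-\gamma\kappa)$.

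By monotonicity, $0\le A^t,B^t\le aU$ for all $t$. For $0\le A'\le A$, the coupling of any matching $\mu$ of $(i,j)$ gives
\begin{equation}\label{match}
B_{i,j}-\gamma\F_{i,j}(A')\ge\frac{\gamma\kappa}r\sum_{(u,v)\in\mu}(A-A')_{u,v},
\end{equation}
and the analogous inequality holds for $\G$. Below, ``errors'' are the off-diagonal entries of $A-A^t$ and $B-B^t$.

1. Put $\nu\coloneqq1-\alpha(1-\tilde q)/M$. Suppose that all errors of $A^t$ have expectation at least $a\nu^t$ and all errors of $B^t$ at least $\gamma\kappa a\nu^t$. This is true for $t=0$. By \eqref{match} with fixed matchings, the expected errors of $B^{t+1}$ are at least $\gamma\kappa a\nu^t$. Those of $A^{t+1}$ are then at least $(1-\frac\alpha M)a\nu^t+\frac\alpha M\tilde qa\nu^t=a\nu^{t+1}$. By induction,
\[
\lambda\le-\log\nu=(1+o(1))\,\frac{\alpha(1-q)}M .
\]

2. Divide time into rounds. A round ends with the first step after which some pair $(i,j)$ has no matching left whose positions in $A^t$ are all undrawn in this round. The lengths of the rounds are independent, identically distributed and integrable. Suppose that all errors are at least $c$ when a round starts. By \eqref{match} with an undrawn matching, every update of $B^t$ in this round leaves an error of at least $\gamma\kappa c$. Consequently, every update of $A^t$ leaves an error of at least $\tilde qc$. So all errors are at least $a\tilde q^{\,k}$ during the first $k$ rounds.

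Let $t_1\coloneqq\lfloor\frac12(M-1)\log r\rfloor=(\frac18+o(1))M\log M$. A given position stays undrawn for $t_1$ steps with probability $(1-1/M)^{t_1}\ge r^{-1/2}$. By Theorem~\ref{thm:na}, any $k$ given positions are all drawn in that time with probability at most $e^{-k/\sqrt r}$. If a pair has no matching left, then by Theorem~\ref{thm:fk} some $s\times(r+1-s)$ block of its $r\times r$ positions has been drawn completely. By the symmetry $s\leftrightarrow r+1-s$, a round ends within $t_1$ steps with probability at most
\[
2n^2\sum_{1\le s\le(r+1)/2}\binom rs\binom r{s-1}e^{-s(r+1-s)/\sqrt r}\le2n^2\sum_{s\ge1}\big(r^2e^{-\sqrt r/2}\big)^s=o(1).
\]
Hence the mean length $\bar t$ of a round is at least $(\frac18-o(1))M\log M$. By the strong law of large numbers, $\liminf_t\frac1t\log E_t\ge(\log\tilde q)/\bar t$ almost surely. By Markov's inequality, the same bound holds for $\E[E_t]$. Thus
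\[
\lambda\le(8+o(1))\,\frac\ell{M\log M} .
\]
As $M=N$, the two estimates give $\lambda\Gamma\le1+16+o(1)$.
\end{proof}

\section{Conclusions}

The worst-case rate of Algorithm~\ref{alg} is of order $1/\Gamma$ on the whole range $q<1$, and OT distances attain this order. For large $m,n$ and $q$ bounded away from zero, the rate is asymptotic to $\log(1/q)/T$ with $T$ from \eqref{T}. In this regime, no analysis based only on the Lipschitz constants can improve even the leading constant. We have not determined the leading constant when $q\to0$ as the dimensions grow, nor the best constant within the class \eqref{ot}.

\appendix

\section{Supplementary Material}\label{app:tools}

\begin{theorem}[Negative association \cite{JP,DR}]\label{thm:na}
Let $i_0,\dots,i_{t-1}$ be independent random elements of $[M]$, and let $\beta_{s,i}$ be the indicator of $\{i_s=i\}$. If $f_1,\dots,f_k$ are nonnegative, nondecreasing functions of pairwise disjoint subfamilies of $(\beta_{s,i})_{s,i}$, then $\E[f_1\cdots f_k]\le\E[f_1]\cdots\E[f_k]$.
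\end{theorem}

\begin{theorem}[Frobenius--K\"onig, see \cite{LP}]\label{thm:fk}
A subset of $[r]^2$ meets the graph of every permutation of $[r]$ if and only if it contains a product $S\times S'$ with $|S|+|S'|=r+1$.
\end{theorem}

We also use that probability measures $\PP,\QQ$ on a finite set, with $\PP$ of full support, satisfy
\begin{equation}\label{entropy}
\QQ(\mathcal E)\log\frac1{\PP(\mathcal E)}\le\KL(\QQ,\PP)+\log2
\end{equation}
for every nonempty event $\mathcal E$. This follows from the log-sum inequality on $\mathcal E$ and its complement, since the binary entropy is at most $\log2$.

\section{Proof of Lemma \ref{lem:ages}}\label{app:ages}

The upper bound uses Chernoff's inequality and the lower bound a change of measure, as is customary for large deviations of jump processes \cite{SW}. We give the estimates directly, because they must be uniform in $\alpha$ and $q$.

Set
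\[
\sigma\coloneqq\varepsilon/6,\qquad h\coloneqq\sigma T,\qquad b\coloneqq\lfloor\sigma h/2\rfloor,\qquad\eta\coloneqq q_0\sigma ,
\]
so that $t_0\ge T/\eta$. By Lemma~\ref{lem:T}, $T\ge M\log M+N\log N$, and we may assume $b\ge1$. We call the multiples of $b$ in $[0,t_0+kT+b]$ \emph{grid times}. Their number is bounded in terms of $q_0,\varepsilon$ and $k$. The function $\Phi(w)\coloneqq\int_0^w\varphi(s)\,\mathrm ds$ is nondecreasing and convex, with $\Phi(0)=0$ and $\Phi(D)=M\log M$. Since $h\ge\sigma D$, it follows that
\begin{equation}\label{convex}
\Phi(D+2h)\ge(1+2\sigma)M\log M,\qquad\Phi(D-h)\le(1-\sigma)M\log M\quad\text{if }D\ge h.
\end{equation}
In steps 1 and 2, we fix $i$ and let $\beta_s$ be the indicator of $\{i_s=i\}$. The $\beta_s$ are independent with mean $1/M$, and
\[
w_i^{s+1}=w_i^s+1-\beta_s\,d(w_i^s+1).
\]

\medskip\noindent
\emph{1. Upper bound for $w$.} Let $R\coloneqq\lceil D/h\rceil+3\le1/\sigma+4$. Suppose that $w_i^t>Rh$ for some $t\le t_0+kT$. For $r=0,\dots,R$, let $s_r$ be the last time before $t$ at which $w_i^s\le rh$. Then $s_0\le\dots\le s_R$ and $rh-1<w_i^{s_r}\le rh$. For $s_r\le s<t$, we have $w_i^s+1\ge w_i^{s+1}>rh$. Since $d$ is increasing, for $r<R$ we get
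\[
h-1\le w_i^{s_{r+1}}-w_i^{s_r}\le\sum_{s_r\le s<s_{r+1}}\big(1-\beta_sd(rh)\big).
\]
In particular, $s_{r+1}-s_r\ge h-1\ge2b$. Round $s_r$ up and $s_{r+1}$ down to grid times. This removes at most $2(b-1)$ terms, each at most one. We obtain disjoint half-open intervals $I_0,\dots,I_{R-1}$ whose endpoints are grid times and which satisfy
\begin{equation}\label{climb}
\sum_{s\in I_r}\big(1-\beta_sd(rh)\big)\ge(1-\sigma)h,\qquad r=0,\dots,R-1.
\end{equation}
The number of such families of intervals is at most a constant $C=C(q_0,\varepsilon,k)$.

Fix one family. For $\theta_r\coloneqq\varphi(rh)/M$, equation \eqref{zeta} says $1-e^{-\theta_rd(rh)}=M\theta_r$. Hence
\[
\E\big[e^{\theta_r(1-\beta_sd(rh))}\big]=e^{\theta_r}(1-\theta_r)\le1.
\]
By independence and Markov's inequality, \eqref{climb} has probability at most
\[
\exp\Big(-\frac{1-\sigma}M\sum_{r=0}^{R-1}h\varphi(rh)\Big)\le\exp\Big(-\frac{1-\sigma}M\Phi\big((R-1)h\big)\Big)\le M^{-(1-\sigma)(1+2\sigma)}\le M^{-1-\sigma/2}.
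\]
Here we used the monotonicity of $\varphi$, \eqref{convex} and $\sigma\le1/4$. We sum over all families and all $i$. With probability at least $1-CM^{-\sigma/2}$, we then have $\|w^t\|_\infty\le Rh\le D+4h$ for all $t\le t_0+kT$.

\medskip\noindent
\emph{2. Lower bound for $w$.} We show that, for large $m$,
\begin{equation}\label{single}
\PP\big(w_i^t\ge D-5h\big)\ge M^{-1+\sigma/2}\qquad\text{for every }t\ge t_0.
\end{equation}
We may assume $D>4h$. Define a deterministic path by $g_0\coloneqq0$ and
\[
c_s\coloneqq\frac{d(g_s+2h)}M,\quad\zeta_s\coloneqq\zeta(c_s),\quad p_s\coloneqq\frac{1-\zeta_s}M,\quad v_s\coloneqq1-p_sd(g_s+h),\quad g_{s+1}\coloneqq g_s+v_s,
\]
up to the first time $t_1$ with $g_{t_1}\ge D-4h$. As long as $0\le g_s<D-4h$, we have $g_s+2h\le T$, and \eqref{dbounds} gives
\[
d(g_s+2h)-d(g_s+h)\ge\alpha q_0h=\eta\alpha T\ge\eta\,d(g_s+2h).
\]
Thus $d(g_s+h)\le(1-\eta)Mc_s$, and \eqref{zetabounds} yields
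\begin{equation}\label{speed}
1\ge v_s\ge\max\{\eta,\ 1-c_s(1-\zeta_s)\}.
\end{equation}
So the path increases, $g_{t_1}\le D-3h$, and $t_1\le T/\eta\le t_0$.

Let $\QQ$ be the law under which $\beta_0,\dots,\beta_{t_1-1}$ are independent with means $p_s$. Put
\[
\tilde w^s\coloneqq\sum_{u<s}\big(1-\beta_ud(g_u+h)\big),\qquad\mathcal E\coloneqq\big\{|\tilde w^s-g_s|\le h/2\text{ for all }s\le t_1\big\}.
\]
Under $\QQ$, the sum $\tilde w^s$ has mean $g_s$. By \eqref{zetabounds}, each of its terms has variance at most $p_uM^2c_u^2\le2M$. Kolmogorov's maximal inequality gives
\[
1-\QQ(\mathcal E)\le\frac{8Mt_1}{h^2}\le\frac8{\eta\sigma^2\log M}=o(1).
\]
On $\mathcal E$, we have $w_i^s\ge\tilde w^s$ for $s\le t_1$, by induction. This is clear in a step with $\beta_s=0$. If $\beta_s=1$, then $\tilde w^s+1\le g_s+h$ and the monotonicity of $\Theta$ and $d$ give
\[
w_i^{s+1}\ge\Theta(\tilde w^s+1)\ge\tilde w^s+1-d(g_s+h)=\tilde w^{s+1}.
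\]
Hence $\mathcal E$ implies $w_i^{t_1}\ge D-5h$.

By $\log(1-\zeta_s)=-c_s\zeta_s$, $\log(1+u)\le u$ and \eqref{speed}, the contribution of step $s$ to $\KL(\QQ,\PP)$ is
\begin{align*}
p_s\log(1-\zeta_s)+(1-p_s)\log\Big(1+\frac{\zeta_s}{M-1}\Big)
&\le\frac{\zeta_s}M\Big(1-c_s(1-\zeta_s)+\frac1{M-1}\Big)\\
&\le\Big(1+\frac1{\eta(M-1)}\Big)\frac{\zeta_sv_s}M .
\end{align*}
Since $\varphi$ is nondecreasing,
\[
\sum_{s<t_1}\zeta_sv_s=\sum_{s<t_1}\varphi(g_s+2h)(g_{s+1}-g_s)\le\Phi(g_{t_1}+2h)\le\Phi(D-h).
\]
With \eqref{convex}, we obtain $\KL(\QQ,\PP)\le(1-\sigma+o(1))\log M$. Now \eqref{entropy} shows $\PP(\mathcal E)\ge M^{-1+\sigma/2}$ for large $m$. For $t\ge t_0\ge t_1$, apply this to the last $t_1$ steps before $t$. The comparison with $\tilde w$ remains valid because $w_i^{t-t_1}\ge0$. This proves \eqref{single}.

The age $w_i^t$ is a nonincreasing function of $(\beta_{s,i})_{s<t}$. By Theorem~\ref{thm:na} and \eqref{single},
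\[
\PP\big(\|w^t\|_\infty<D-5h\big)\le\big(1-M^{-1+\sigma/2}\big)^M\le e^{-M^{\sigma/2}}\qquad\text{for }t\ge t_0.
\]
So, with probability tending to one, $\|w^t\|_\infty\ge D-5h$ at all grid times $t\ge t_0$. Ages grow by at most one per step. Comparing with the next grid time gives $\|w^t\|_\infty\ge D-5h-b\ge D-\varepsilon T$ for all $t_0\le t\le t_0+kT$.

\medskip\noindent
\emph{3. Bounds for $z$.} For $u\ge0$, we have $z_j^t>u$ if and only if $t>u$ and $j$ was not drawn in the last $\lfloor u\rfloor$ steps. Since $h\ge\sigma N\log N$, this gives for every $t$
\[
\PP\big(\|z^t\|_\infty>N\log N+h\big)\le Ne^{-(N\log N+h-1)/N}\le eN^{-\sigma}.
\]
For the lower bound, we may assume $N\log N>h$. For $t\ge t_0$ and large $n$,
\[
\PP\big(z_j^t>N\log N-h\big)\ge(1-1/N)^{(1-\sigma)N\log N}\ge N^{-1+\sigma/2}.
\]
Theorem~\ref{thm:na}, applied to the indices $j_s$, yields $\PP(\|z^t\|_\infty\le N\log N-h)\le e^{-N^{\sigma/2}}$. We take a union bound over the grid times. For any other time, we use the upper bound at the preceding grid time and the lower bound at the next one. With probability tending to one, this gives $|\|z^t\|_\infty-N\log N|\le h+b\le\varepsilon T$ for all $t_0\le t\le t_0+kT$. \qed

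\end{document}
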